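# Crash-Only Reinforcement Learning: Maximal Safety from Failures Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning copes with sparse cost signals by prioritizing experience that leads to failure. We show that no other trajectories are needed to minimize the unsafe probability. Under *crash-only feedback*, the learner sees the trajectory of an episode only if it ends in a crash. Let $p^*$ be the minimal crash probability. If the log-likelihood of a crash trajectory is linear in $d$ parameters, an optimistic algorithm suffers at most $Kp^*+\tilde O(d\sqrt{Kp^*}+d^2)$ crashes in $K$ episodes. This covers tabular and factored MDPs, nonlinear Gaussian systems, and POMDPs whose hidden states are revealed after a crash. For MDPs with $S$ states, $A$ actions, horizon $H$ and $p^*\le p$, we show that the minimax regret is $\tilde\Theta(\sqrt{\min\{H,S\}\,SAKp})$ once $Kp$ exceeds a polynomial. Keeping only the safe trajectories instead makes the problem exponentially hard. We also give a polynomial-time algorithm and extend the guarantee to the full MaxSafe objective.

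## 1. Introduction

The MaxSafe objective of Fan et al. (2025) asks for the best return among the policies least likely to reach an unsafe state. Its main obstacle is that crashes are rare. Fan et al. respond by prioritizing safety-critical experience, and report large gains. Their convergence theorem, however, assumes that every state-action pair is updated infinitely often. It does not say which experience is needed, or how many crashes it takes to become maximally safe.

We study the extreme form of prioritization: keep the crashes, and merely count the other episodes. This is also a natural model of deployment, where accidents are recorded and investigated but uneventful trips are not.

There are good reasons to expect such learning to fail. Crash reports are a biased sample, in which every visited state leads to a crash. They do not even identify the environment. Multiply each $P(s'\mid s,a)$ by $g(s')/g(s)$, with $g=1$ at the initial and unsafe states, and let safe termination absorb the difference. The law of the reports is unchanged under every policy, but the crash probability from $s$ is divided by $g(s)$. Thus neither the model nor the safety critic can be estimated in general.

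Nevertheless, the safest policy can be learned. Our results are as follows.

- **Crashes suffice (Theorem 4.3).** In any log-linear environment, $\tilde O(d^2/\varepsilon^2)$ crash reports yield a policy with risk at most $(1+\varepsilon)p^*$. This number depends only logarithmically on the horizon and on $1/p^*$.
- **The minimax rate (Theorem 4.5).** In tabular MDPs, discarding every safe trajectory multiplies the usual rate by $\sqrt{\min\{H,S\}}$, up to logarithms.
- **Rewards (Theorem 4.6).** Inspecting $\tilde O(d^2/\varepsilon^2)$ random safe episodes also gives a near-optimal MaxSafe return.
- **Computation (Theorem 5.1).** In tabular MDPs, a polynomial-time algorithm attains $\sqrt{Kp^*}$ regret, with a larger polynomial factor.

The table compares tabular regret for large $K$ and constant $p$.

| Trajectories seen | Regret | Source |
|---|---|---|
| All | $\tilde\Theta(\sqrt{SAK})$ | Zhang et al. (2021); Zhou et al. (2026) |
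| Crashes only | $\tilde\Theta(\sqrt{\min\{H,S\}\,SAK})$ | Theorem 4.5 |
| Safe episodes only | exponential in $H$ | Appendix A |
| None | exponential in $H$ | Zhuo et al. (2026) |

## 2. Related Work

**Prioritized Experience and Sparse Costs.** Prioritized replay is due to Schaul et al. (2016), and Fujimoto et al. (2020) analyze its bias. Importance weights remove that bias only when every sample has positive priority. Castellano et al. (2021) and Bennett et al. (2022) learn from binary safety signals, but see every trajectory.

**RL with Restricted Feedback.** Efroni et al. (2021) and Chatterji et al. (2021) reveal one score per episode along with its trajectory. Zhuo et al. (2026) reveal only the score and prove a lower bound of order $A^{H/2}\sqrt K$. For POMDPs, Lee et al. (2023) reveal the hidden states after every episode and obtain regret polynomial in $H$. We need hidden states only after crashes and depend logarithmically on $H$, with a worse dependence on model size. We know of no earlier polynomial guarantee for general MDPs under crash-only feedback.

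**Likelihood-Based Optimism.** The closest algorithms to ours are optimistic maximum likelihood (Liu et al., 2023) and its nearly horizon-free analysis by Wang et al. (2024). They use data from every episode. Our confidence sets use the midpoint device of van de Geer (2000) and pairwise tests in the spirit of Baraud et al. (2017). The weighted design matrix follows He et al. (2022).

**Other Tools.** The tabular upper bound builds on the information ratio (Russo & Van Roy, 2016), compressed learning targets (Dong & Van Roy, 2018), and minimax duality (Bubeck et al., 2015). It also uses the Doob transform, familiar from rare-event simulation (Ahamed et al., 2006). The lower bound adapts the multi-task bandit argument of Audibert et al. (2014). The efficient algorithm combines online Newton confidence sets (Hazan et al., 2007; Jun et al., 2017) with the $\ell_1$ relaxation of Dani et al. (2008).

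## 3. Preliminaries

A policy $\pi$ induces a law $P^\pi$ on trajectories. A *crash* is a trajectory that ends in an unsafe state. The *risk* of $\pi$ is $\psi(\pi)=P^\pi(\text{crash})$, and $p^*=\min_\pi\psi(\pi)$. MaxSafe maximizes the expected return $V_r(\pi)$ subject to $\psi(\pi)=p^*$.

In episode $k=1,\dots,K$, the learner deploys a policy $\pi_k$, which acts on its observations as usual. If the episode crashes, then $c_k=1$ and the trajectory $\tau_k$ is reported. Otherwise the learner learns only that $c_k=0$. The regret is the number of excess crashes,
$$\mathrm{Reg}_K=\sum_{k\le K}c_k-Kp^*.$$

Let $\nu^\pi$ be the sub-probability law of the reported trajectory, and write $|\nu^\pi|$ for its mass. Under crash-only feedback, $|\nu^\pi|=\psi(\pi)$.

**Assumption 3.1 (Log-linear reports).** The learner knows sub-probability measures $\nu^\pi_\theta$, indexed by $\theta\in\Theta\subseteq\mathbb R^d$, and a feature map $N$. For some $\theta^*\in\Theta$ we have $\nu^\pi=\nu^\pi_{\theta^*}$ for all $\pi$, and
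$$d\nu^\pi_{\theta'}(\tau)=e^{\langle\theta'-\theta,N(\tau)\rangle}\,d\nu^\pi_\theta(\tau)\qquad\text{for all }\pi,\theta,\theta'. \tag{1}$$
Moreover $\|\theta\|\le B$ and $\|N(\tau)\|\le L$, where $B,L\ge1$.

Nothing is assumed about unreported trajectories. We write $\psi_\theta$ for the risk in model $\theta$. For episodes of at most $H$ steps, examples include the following.

1. **Tabular MDPs.** There are $S$ non-terminal states, a fixed initial state, and two terminal states, one unsafe and one safe. Take $\theta=\log P$ and let $N$ count transitions. Then $d=SA(S+2)$ and $L=H$.
2. **Factored MDPs with known structure.** Here $N$ counts the uses of each entry of the conditional probability tables. The state space can be exponentially larger than $d$.
3. **Finite POMDPs whose crash reports include the hidden states.** Here $N$ counts transitions and emissions. No observability condition is needed.
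4. **Gaussian systems** $s'=W\phi(s,a)+\mathcal N(0,I)$, with bounded unknown $W$ and bounded known $\phi$. Take $\theta=(W,-\frac12W^\top W)$ and $N=\sum_t(s_{t+1}\phi_t^\top,\phi_t\phi_t^\top)$. Ignore reports that leave a ball so large that this has probability at most $\delta/K$ per episode.

**Smoothing.** In examples 1–3, an episode makes at most $L$ draws from tables that may contain zeros. Mix each row with the uniform distribution at rate $\xi$. This gives $B=\sqrt d\log(d/\xi)$ and changes the law of an episode by at most $L\xi$ in total variation. With $\xi=\delta/(KL)$, our high-probability regret bounds therefore hold for arbitrary tables, at an extra cost of $\delta$ in probability and $O(1)$ crashes.

The notation $\tilde O$ hides powers of $\log(dBLK/\delta)$. We assume that minimizers exist; $1/K$-approximate ones work equally well.

## 4. Learning the Safest Policy from Crashes

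### 4.1. Confidence Sets from Crash Reports

Although $\theta^*$ is not identifiable, the likelihood of a whole crash trajectory can be predicted from earlier reports whose features span its own.

**Definition 4.1.** Let $\beta=d\log(1+4KBL)+\log(1/\delta)+1$ and $\Gamma=80\beta^2=\tilde O(d^2)$. With $N_j=N(\tau_j)$, define
$$D_k(\theta,\theta')=\sum_{j\le k}\left[c_j\log\frac{1+e^{\langle\theta'-\theta,N_j\rangle}}2-\frac{|\nu^{\pi_j}_{\theta'}|-|\nu^{\pi_j}_\theta|}2\right].$$
Set $\Theta_1=\Theta$ and
$$\Theta_{k+1}=\{\theta\in\Theta_k: D_k(\theta,\theta')\le\beta\text{ for all }\theta'\in\Theta\}.$$
The *width* of a trajectory is $w_k(\tau)=\|N(\tau)\|_{V_k^{-1}}$, where
$$V_1=\frac I{8B^2},\qquad V_{k+1}=V_k+\frac{c_kN_kN_k^\top}{20\beta\max\{1,w_k(\tau_k)\}}.$$

**Lemma 4.2.** *For any learner, the following hold.*

(1) (Validity). *With probability at least $1-\delta$, $\theta^*\in\Theta_k$ for all $k\le K$.*

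(2) (Diameter). *$\|\theta-\theta'\|_{V_k}\le1$ for all $\theta,\theta'\in\Theta_k$.*

(3) (Total width). *$\sum_{k\le K}c_k\min\{1,w_k(\tau_k)^2\}\le\Gamma$.*

Appendix B.1 contains the proof.

### 4.2. Optimistic Learning from Crashes

> **Algorithm 1: Crash-Only Optimism**
>
> **for** $k=1,\dots,K$ **do**
> 1. Choose $(\pi_k,\theta_k)$ minimizing $\psi_\theta(\pi)$ over all $\pi$ and all $\theta\in\Theta_k$.
> 2. Deploy $\pi_k$ and update the confidence set as in Definition 4.1.

An optimistic learner is harmed only when it underestimates the probability of crashes that really occur. These are exactly the trajectories that get reported.

**Theorem 4.3.** *Under Assumption 3.1, with probability at least $1-3\delta$, Algorithm 1 satisfies*
$$\sum_{k\le K}\psi(\pi_k)\le Kp^*+\sqrt{3\Gamma Kp^*}+3\Gamma\qquad\text{and}\qquad\mathrm{Reg}_K\le\tilde O\big(d\sqrt{Kp^*}+d^2\big).$$

Appendix B.2 contains the proof. If $p^*=0$, there are only $\tilde O(d^2)$ crashes. If $p^*>0$, take $K$ of order $\Gamma/(\varepsilon^2p^*)$. Then $\tilde O(d^2/\varepsilon^2)$ crashes occur, and the uniform mixture of the $\pi_k$ has risk at most $(1+\varepsilon)p^*$.

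The term $d\sqrt{Kp^*}$ cannot be improved in general. The instances in Appendix B.5 with $A=2$ and $H=S$ have $d=O(S)$ parameters and force regret $\Omega(d\sqrt{Kp^*})$.

### 4.3. The Minimax Rate in Tabular MDPs

We now allow episodes of unbounded length, so that $\psi$ is the undiscounted, infinite-horizon risk used in MaxSafe. Let $T\le\infty$ be the crash time, and let $\Pi$ be the set of deterministic stationary policies.

Let $\psi^*(s)$ be the minimal risk from $s$, and let $\psi^*(s,a)=\sum_{s'}P(s'\mid s,a)\psi^*(s')$. This is the optimal reachability function of Fan et al. (2025). We use two standard facts: $\psi^*(s)=\min_a\psi^*(s,a)$, and some policy in $\Pi$ is safest from every state. For non-terminal $s$ with $\psi^*(s)>0$, define the kernel
$$Q(s'\mid s,a)=\frac{P(s'\mid s,a)\,\psi^*(s')}{\psi^*(s,a)}.$$

**Lemma 4.4.** *Let $p^*>0$ and $\pi\in\Pi$. Then $Q^\pi$ crashes almost surely, and $p^*Q^\pi(\tau)\le P^\pi(\tau)$ for every crash $\tau$.*

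Appendix B.3 contains the proof. The lemma splits the crashes of every policy into two parts. One part has mass $p^*$ and follows the kernel $Q$, which does not depend on the policy. The mass of the other part is the policy's regret. Consequently, the mean crash features of near-optimal policies lie close to a subspace of dimension $SA$.

**Theorem 4.5.** *Let $S,A,H\ge2$, $0<p\le1/2$ and $d=SA(S+2)$. Let $\mathcal M$ be the class of tabular MDPs with $p^*\le p$ and $P^\pi(H<T<\infty)\le1/K$ for all $\pi\in\Pi$. Let $\mathcal R$ be the minimax value of $\mathbb E\,\mathrm{Reg}_K$ over $\mathcal M$ under crash-only feedback.*

(1) (Upper bound).
$$\mathcal R\le O\Big(\sqrt{\min\{H\log(SA),\,S\log A\}\;SAKp}\Big)+\tilde O(Hd^6).$$

(2) (Lower bound). *If $Kp\ge\min\{H,S\}\,SA$, then*
$$\mathcal R\ge\tfrac1{128}\sqrt{\min\{H,S\}\;SAKp}.$$

Appendices B.4 and B.5 contain the proofs. Every finite MDP meets the tail condition for some $H$. We first prove the upper bound for posterior sampling under an arbitrary finitely supported prior. The worst-case learner then comes from minimax duality and is not explicit.

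### 4.4. Maximizing the Return

Crashes need not carry any information about rewards, so the second level of MaxSafe requires other data. Suppose that each safe episode can be *audited*, that is, reported with a small probability chosen by the learner.

**Theorem 4.6.** *Suppose that the full laws $P^\pi_\theta$ satisfy Assumption 3.1, and that $V_r(\pi)=\mathbb E^\pi G(\tau)$ for a known $G\in[0,1]$. Let $K\ge\Gamma/\varepsilon^2$. There is a learner that runs $2K$ episodes and audits at most $\Gamma/\varepsilon^2$ safe episodes in expectation. With probability at least $1-6\delta$, it outputs a mixed policy $\hat\pi$ with*
$$\psi(\hat\pi)\le p^*+O\Big(\sqrt{\Gamma p^*/K}+\Gamma/K\Big),\qquad V_r(\hat\pi)\ge V_r(\pi)-2\varepsilon$$
*for every $\pi$ with $\psi(\pi)\le p^*+2/K$. This includes the MaxSafe optimum.*

Appendix B.6 contains the proof. No gap between safe and unsafe actions is assumed.

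## 5. A Polynomial-Time Algorithm

Algorithm 1 solves a nonconvex problem. However, (1) makes the risk convex in $\theta$, so its tangent plane at any estimate is a lower bound. Optimizing such tangent planes is an ordinary planning problem.

Consider a smoothed tabular MDP with episodes of $H$ steps, and let $b=\log(d/\xi)$. Use the convex set
$$\Theta=\Big\{\theta\in[-b,0]^d:\ \textstyle\sum_{s'}e^{\theta(s,a,s')}\le1\text{ for all }s,a\Big\},$$
where missing mass means safe termination. Put
$$R=Hb,\qquad\eta=8(1+R),\qquad r^2=dR^2+\eta^2\big(d\log(1+5K)+12\log(1/\delta)\big).$$

> **Algorithm 2: Tangent-Plane Optimism**
>
> **Initialize** any $\theta_1\in\Theta$ and $M_1=H^2I$.
>
> **for** $k=1,\dots,K$ **do**
> 1. Choose $(\pi_k,v_k)$ minimizing $\int(1+\langle v,N\rangle)\,d\nu^\pi_{\theta_k}$ to within $1/K$, over all policies and the $2d$ vectors $v=\pm r\sqrt d\,M_k^{-1/2}e_i$.
> 2. Compute $a_k=|\nu^{\pi_k}_{\theta_k}|$ and $x_k=\int N\,d\nu^{\pi_k}_{\theta_k}$.
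> 3. Deploy $\pi_k$. Set $g_k=c_kN_k-x_k$ and $M_{k+1}=M_k+g_kg_k^\top+x_kx_k^\top/a_k$.
> 4. Let $\theta_{k+1}$ be the projection of $\theta_k+\eta M_{k+1}^{-1}g_k$ onto $\Theta$ in the $M_{k+1}$-norm.

**Theorem 5.1.** *With probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_K\le\tilde O\big(d^{3/2}H\sqrt{Kp^*}+d^3H^2\big).$$
*Each episode needs one convex projection and $\mathrm{poly}(d,H,K,\log(1/\delta))$ arithmetic operations.*

Appendix B.7 contains the proof.

## 6. Conclusions

Crash reports, together with a count of the safe episodes, suffice to learn maximal safety, even though they identify neither the dynamics nor the safety critic. In tabular MDPs, the cost of discarding everything else is a factor $\sqrt{\min\{H,S\}}$, up to logarithms.

Three limitations remain. The model class must be well specified. The lower-order term in Theorem 4.5 is large. We also do not know whether a polynomial-time algorithm attains the minimax rate.

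## A. Why Safe Episodes Are Not Enough

Suppose that only safe trajectories are reported. Take the standard combination lock, a chain of $H$ states in which one secret action advances and every other action crashes. Completing the chain is safe, so $p^*=0$. Draw the secret actions uniformly at random.

Until its first safe episode, the learner can rule out only one action sequence per episode. With probability at least $1/2$, its first $\lfloor A^H/2\rfloor$ episodes therefore all crash. Its expected regret is at least $\frac12\min\{K,\lfloor A^H/2\rfloor\}$. With crash reports, Algorithm 1 suffers only $\mathrm{poly}(H,A,\log K)$ crashes on the same instance.

## B. Theoretical Proofs

We use two elementary facts.

**(F1)** Let $X_k\in[0,1]$ be adapted, with conditional means $m_k$, and fix $\lambda\in(0,1]$. Each of the two inequalities
$$\pm\sum_{k\le K}(X_k-m_k)\le\lambda\sum_{k\le K}m_k+\frac{\log(1/\delta)}\lambda$$
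fails with probability at most $\delta$. This follows from $\mathbb E[e^{\pm\lambda X_k}\mid\text{past}]\le e^{(\pm\lambda+\lambda^2)m_k}$.

**(F2)** If $x,a,b\ge0$ and $x\le a+\sqrt{bx}$, then $x\le a+\sqrt{ab}+b$.

### B.1. Proof of Lemma 4.2

*Validity.* Fix $\theta'$ and let $f=\log\frac{1+e^{\langle\theta'-\theta^*,N\rangle}}2$. Given the past and $\pi_k$, equation (1) yields
$$\mathbb E\,e^{c_kf(\tau_k)}=1+\int(e^f-1)\,d\nu^{\pi_k}=1+\frac{|\nu^{\pi_k}_{\theta'}|-|\nu^{\pi_k}_{\theta^*}|}2.$$
Since $1+x\le e^x$, the process $\exp D_k(\theta^*,\theta')$ is a nonnegative supermartingale.

By (1), $\theta\mapsto|\nu^\pi_\theta|$ is $L$-Lipschitz, because the masses are at most one. Hence $D_k(\theta^*,\cdot)$ is $2KL$-Lipschitz. The set $\Theta$ has a $1/(2KL)$-net of size at most $(1+4KBL)^d$. Ville's inequality and a union bound over this net prove the claim.

*Diameter.* Let $\theta,\theta'\in\Theta_{k+1}$ and $u_j=\langle\theta'-\theta,N_j\rangle$. Adding the inequalities $D_k(\theta,\theta')\le\beta$ and $D_k(\theta',\theta)\le\beta$ gives
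$$\sum_{j\le k}c_j\log\cosh(u_j/2)\le\beta.$$
Since $\log\cosh(u/2)\ge\frac1{10}\min\{u^2,|u|\}$, we get $\sum_jc_j\min\{u_j^2,|u_j|\}\le10\beta$.

We now use induction on $k$, starting from $\|\theta-\theta'\|^2_{V_1}\le\frac12$. The sets are nested, so the induction hypothesis gives $|u_j|\le w_j(\tau_j)$ for $j\le k$. Therefore
$$\|\theta-\theta'\|^2_{V_{k+1}}\le\frac12+\frac1{20\beta}\sum_{j\le k}c_j\min\{u_j^2,|u_j|\}\le1.$$

*Total width.* By the matrix determinant lemma,
$$\frac{\det V_{k+1}}{\det V_k}\ge1+\frac{c_k\min\{1,w_k(\tau_k)^2\}}{20\beta}.$$
Also $\log(\det V_{K+1}/\det V_1)\le d\log(1+KB^2L^2)\le2\beta$. Using $\log(1+x)\ge x/2$ on $[0,1]$ gives the bound $80\beta^2$. □

### B.2. Proof of Theorem 4.3

Let $h_k=\int\min\{1,w_k^2\}\,d\nu^{\pi_k}$. By Lemma 4.2(3) and (F1) with $\lambda=1/2$, with probability at least $1-\delta$,
$$\sum_kh_k\le2\Gamma+4\beta\le3\Gamma. \tag{2}$$

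Suppose also that $\theta^*\in\Theta_k$ for all $k$. Then $\psi_{\theta_k}(\pi_k)\le p^*$. Lemma 4.2(2) gives $d\nu^{\pi_k}_{\theta_k}\ge e^{-w_k}d\nu^{\pi_k}$. By Cauchy–Schwarz,
$$\psi(\pi_k)-p^*\le\int\min\{1,w_k\}\,d\nu^{\pi_k}\le\sqrt{\psi(\pi_k)\,h_k}.$$
Summing gives $\sum_k\psi(\pi_k)\le Kp^*+\sqrt{3\Gamma\sum_k\psi(\pi_k)}$, and (F2) proves the first claim. The second follows from (F1) applied to $c_k$ with $\lambda=\min\{1,\sqrt{\beta/(Kp^*)}\}$. □

### B.3. Proof of Lemma 4.4

The kernel $Q$ never enters a state with $\psi^*=0$. For a crash with $Q^\pi(\tau)>0$, telescoping gives
$$p^*Q^\pi(\tau)=P^\pi(\tau)\prod_{t\le T}\frac{\psi^*(s_t)}{\psi^*(s_t,a_t)}\le P^\pi(\tau).$$

Suppose that the finite chain $Q^\pi$ does not crash almost surely. Then it has a closed class $C$ of non-terminal states on which $\psi^*>0$. Under $P$, the policy $\pi$ moves from $C$ only into $C$ or into states with $\psi^*=0$. Following $\pi$ on $C$, and a safest policy after leaving $C$, therefore never crashes. This contradicts $\psi^*>0$ on $C$. □

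### B.4. Proof of the Upper Bound in Theorem 4.5

**Step 1: Reduction to log-linear reports.** The learner plays policies in $\Pi$ and ignores crashes after step $H$. Set $\delta=1/K$ and smooth the MDP at rate $\xi=1/(HK^2)$.

Let $\theta$ be the logarithm of the smoothed kernel. Let $\nu^\pi_\theta$ be the smoothed law restricted to crashes within $H$ steps, with mass $\psi_\theta(\pi)$. Assumption 3.1 holds with $L=H$ and $B=\tilde O(\sqrt d)$. Let $\pi_\theta$ minimize $\psi_\theta$ over $\Pi$, and put $p_\theta=\psi_\theta(\pi_\theta)$. Then
$$p_\theta\le p^*+K^{-2}\le p':=p+K^{-2}.$$

The reports in the true and smoothed interactions can be coupled to agree with probability at least $1-1/K$. Late crashes number at most one in expectation. Hence the true expected regret is at most $3$ more than the smoothed regret $\mathbb E\sum_k(\psi_\theta(\pi_k)-p_\theta)$.

**Claim.** *For each $\theta$ there are a subspace $U_\theta$ of dimension at most $SA$ and measures $\kappa^\pi_\theta\le\nu^\pi_\theta$, for $\pi\in\Pi$, such that*
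$$|\kappa^\pi_\theta|\ge p_\theta-3/K,\qquad\operatorname{dist}\Big(\int N\,d\kappa^\pi_\theta,\;U_\theta\Big)\le H/K. \tag{3}$$

*Proof of Claim.* If $p^*=0$, take $\kappa=0$. Otherwise let $\kappa^\pi_\theta$ be $(1-\xi)^Hp^*Q^\pi$ restricted to $\{T\le H\}$. Lemma 4.4 gives $\kappa^\pi_\theta\le\nu^\pi_\theta$ and $p^*Q^\pi(T>H)\le1/K$. The mass bound follows.

Let $U_\theta$ be spanned by the rows $Q(\cdot\mid s,a)$, each placed in its own block of $\mathbb R^d$. The expected transition counts of the first $H$ steps under $Q^\pi$ lie in $U_\theta$. After scaling by $(1-\xi)^Hp^*$, the event $\{T>H\}$ contributes a vector of norm at most $H/K$. This proves the claim.

**Step 2: Posterior sampling.** Fix a prior on a finite subset of $\mathcal M$, and let $\Theta$ be the corresponding parameter set. In episode $k$, draw $\theta'$ from the posterior restricted to $\Theta_k$, and play $\pi_{\theta'}$. If that restriction is undefined, play arbitrarily.

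We track the information gained about a variable $Z$, generated once from $\theta^*$ in one of two ways.

- (a) $Z=\pi_{\theta^*}$. Its entropy is at most $S\log A$.
- (b) $Z$ is a trajectory drawn from $\nu^{\pi_{\theta^*}}_{\theta^*}/p'$, and is a null symbol with the remaining probability. Its entropy is at most $H\log(SA+1)$.

Use the choice with the smaller bound, and call that bound $\mathcal E$.

Let $\mathcal G_k$ be generated by the history before episode $k$ and by the events $\{\theta^*\in\Theta_j\}$ for $j\le k$. Let $\iota_k$ be the mutual information, under the conditional law given $\mathcal G_k$, between $Z$ and the policy and feedback of episode $k$. The chain rule gives $\sum_k\mathbb E\,\iota_k\le\mathcal E$.

In Steps 3–6 we fix $k$, condition on $\mathcal G_k$, assume $\theta^*\in\Theta_k$, and drop the index $k$. Since the confidence sets are nested, the true parameter $\theta$ and the sample $\theta'$ are then independent and identically distributed in $\Theta_k$. Write $\pi=\pi_{\theta'}$ and
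$$g=\mathbb E[\psi_\theta(\pi)-p_\theta]\ge0,\qquad h=\mathbb E\int\min\{1,w^2\}\,d\nu^\pi_\theta.$$

**Step 3: Linearization.** Fix $\hat\theta\in\Theta_k$ and write $\hat\nu=\nu_{\hat\theta}$. Define
$$n(\tau)=V^{-1/2}N(\tau),\qquad z_\theta=V^{1/2}(\theta-\hat\theta),\qquad\bar z=\mathbb Ez_\theta.$$
Then $\|n\|=w\le W:=\sqrt8\,BL$. By Lemma 4.2(2), $\|z_\theta\|\le1$ and $\|z_\theta-\bar z\|\le1$. On the set $\mathcal T=\{w^2\le1/\Gamma\}$, for every policy,
$$\frac{d\nu_\theta}{d\hat\nu}=1+\langle n,z_\theta\rangle+r_\theta\in\big[\tfrac12,2\big],\qquad0\le r_\theta\le w^2. \tag{4}$$

Put
$$a_\pi=\hat\nu^\pi(\mathcal T),\qquad x_\pi=\int_{\mathcal T}n\,d\hat\nu^\pi,\qquad\Sigma=\mathbb E\int_{\mathcal T}nn^\top d\hat\nu^\pi,\qquad m=\operatorname{tr}\Sigma.$$
We have $m\le2h$ and $\mathbb E\,\nu^\pi_\theta(\mathcal T^c)\le\Gamma h$. By (4) and independence,
$$\mathbb E\,\psi_\theta(\pi)\le\mathbb E[a_\pi+\langle x_\pi,\bar z\rangle]+m+\Gamma h,\qquad p_\theta\ge a_{\pi_\theta}+\langle x_{\pi_\theta},z_\theta\rangle.$$
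Since $\pi$ and $\pi_\theta$ have the same law,
$$g\le\mathbb E\langle x_{\pi_\theta},\bar z-z_\theta\rangle+(\Gamma+2)h. \tag{5}$$

**Step 4: The mean features lie near a subspace.** With $\kappa=\kappa^\pi_\theta$,
$$x_\pi-\int n\,d\kappa=\int_{\mathcal T}n\,d(\hat\nu^\pi-\nu^\pi_\theta)+\int_{\mathcal T}n\,d(\nu^\pi_\theta-\kappa)-\int_{\mathcal T^c}n\,d\kappa.$$
The first term has expected norm at most $2m$, by (4). The measure $\nu^\pi_\theta-\kappa$ is nonnegative, with expected mass at most $g+3/K$. By Cauchy–Schwarz, the second term therefore has expected norm at most $\sqrt{(g+3/K)h}$. The third has expected norm at most $W\Gamma h$.

By (3), $\int n\,d\kappa$ is within $W/K$ of $V^{-1/2}U_\theta$. Since $\theta$ is independent of $\pi$, some fixed value of $\theta$ does at least as well as the average. This gives a fixed subspace $U$, of dimension at most $SA$, with
$$\mathbb E\operatorname{dist}(x_\pi,U)\le\sigma:=\sqrt{(g+3/K)h}+2m+W\Gamma h+W/K. \tag{6}$$

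**Step 5: Information about $Z$.** Define $v=x_Z$ in case (a), and $v=p'\,n(Z)\mathbb I[Z\in\mathcal T]$ in case (b). In both cases $v$ is a function of $Z$, and
$$\mathbb E\big\|\mathbb E[v\mid\theta]-x_{\pi_\theta}\big\|\le2m,\qquad\mathbb E\,vv^\top\preceq2p'\Sigma. \tag{7}$$
In case (a), use $x_\pi x_\pi^\top\preceq a_\pi\int_{\mathcal T}nn^\top d\hat\nu^\pi$ and $a_{\pi_\theta}\le2p_\theta$. In case (b), apply (4) to the conditional moments $\int_{\mathcal T}n\,d\nu^{\pi_\theta}_\theta$ and $p'\int_{\mathcal T}nn^\top d\nu^{\pi_\theta}_\theta$.

Let $\zeta=\mathbb E[z_\theta\mid Z]-\bar z$, so that $\|\zeta\|\le1$. Given $\pi$ and $Z$, the report has density $F_Z=\mathbb E[e^{\langle n,z_\theta\rangle}\mid Z]$ with respect to $\hat\nu^\pi$. Given $\pi$ alone, it has density $F=\mathbb EF_Z$. Both densities are at most $2$ on $\mathcal T$. Relative entropy dominates squared Hellinger distance, so
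$$\iota\ge\mathbb E\int_{\mathcal T}\big(\sqrt{F_Z}-\sqrt F\big)^2d\hat\nu^\pi\ge\frac18\,\mathbb E\int_{\mathcal T}(F_Z-F)^2\,d\hat\nu^\pi.$$
On $\mathcal T$, equation (4) gives $|F_Z-F-\langle n,\zeta\rangle|\le w^2$, and $w^4\le w^2/\Gamma$. Since $\zeta$ is independent of $\pi$,
$$\mathbb E\,\zeta^\top\Sigma\zeta\le16\iota+2m/\Gamma. \tag{8}$$

**Step 6: The information ratio.** Let $\Lambda=\Sigma+\frac{m+1/K}\Gamma I$, whose condition number is at most $\Gamma+1$. Let $\Phi$ be the projection onto $U$ that is orthogonal for the inner product given by $\Lambda^{-1}$. Both $\Phi$ and $I-\Phi$ have Euclidean operator norm at most $\sqrt{\Gamma+1}$, and $I-\Phi$ vanishes on $U$. By (6) and (7),
$$\mathbb E\langle x_{\pi_\theta},\bar z-z_\theta\rangle\le\mathbb E\langle\Phi v,\bar z-z_\theta\rangle+\sqrt{\Gamma+1}\,(\sigma+2m).$$

Conditioning on $Z$ shows that the first term on the right equals $-\mathbb E\langle\Phi v,\zeta\rangle$. The matrix $\Lambda^{-1/2}\Phi\Lambda^{1/2}$ is a Euclidean orthogonal projection of rank at most $SA$. Hence (7) and (8) give
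$$\mathbb E\|\Phi v\|^2_{\Lambda^{-1}}\le2p'SA,\qquad\mathbb E\|\zeta\|^2_\Lambda\le16\iota+3(m+1/K)/\Gamma.$$

Apply Cauchy–Schwarz and substitute into (5). The only term on the right that involves $g$ satisfies
$$\sqrt{(\Gamma+1)(g+3/K)h}\le\tfrac12(g+3/K)+\tfrac12(\Gamma+1)h.$$
Moving $g/2$ to the left gives
$$g\le O\Big(\sqrt{p'SA\,(\iota+h/\Gamma+1/K)}+W\Gamma^{3/2}(h+1/K)\Big). \tag{9}$$

**Step 7: Summation and duality.** Multiply (9) by $\mathbb I[\theta^*\in\Theta_k]$, take expectations, and sum over $k$. The terms $h$ sum to at most $\Gamma$ by Lemma 4.2(3), and the terms $\iota$ sum to at most $\mathcal E$. Episodes with $\theta^*\notin\Theta_k$ cost at most $K\delta=1$. By Cauchy–Schwarz and Step 1, the Bayesian regret is at most
$$R_0=O\Big(\sqrt{(\mathcal E+2)\,SAKp'}+W\Gamma^{5/2}\Big).$$
This has the claimed form, and it does not depend on the prior or its support.

There are finitely many deterministic learners that play in $\Pi$ and use reports of length at most $H$. By von Neumann's minimax theorem, each finite subset of $\mathcal M$ admits a mixture of them with regret at most $R_0$ on all its members. For each MDP, the mixtures with regret at most $R_0$ form a closed subset of a compact simplex. These sets have the finite intersection property, so one mixture works for all of $\mathcal M$. □

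### B.5. Proof of the Lower Bound in Theorem 4.5

Let $n=\min\{H,S\}-1$, $m=\lfloor(S-1)/n\rfloor$ and $\varepsilon=\sqrt{mA/(32Kp)}$. Then $n\ge\frac12\min\{H,S\}$, $mn\ge S/4$ and $n\varepsilon\le1/2$.

*The instances.* The initial state leads uniformly to one of $m$ chains, each with $n$ states. Every chain state has a secret action, drawn independently and uniformly. The secret action terminates safely with probability $\varepsilon$ and otherwise advances. Every other action advances. An episode that advances past the last state crashes with probability $p$ and otherwise ends safely. These MDPs belong to $\mathcal M$, and $p^*=p(1-\varepsilon)^n\in[p/2,p]$.

Fixing a policy's internal randomness in advance reduces it to a table with one action per state. Given this table, a report reveals only which chain crashed. Each state at which the table misses the secret action adds at least $\frac pm\varepsilon(1-\varepsilon)^{n-1}\ge\frac{p\varepsilon}{2m}$ to the risk.

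*One state.* Fix a chain state and all the other secrets. Let $\mathbb P_a$ be the law of the interaction when this state's secret is $a$, and $\mathbb P_0$ the law when it has none. Let $K_a$ count the episodes whose table uses $a$ at this state.

The feedback laws under $\mathbb P_0$ and $\mathbb P_a$ differ only in those episodes. There, mass $\varepsilon q$ moves from a crash outcome of probability $q\le p/m$ to the no-crash outcome, which has probability at least $1/2$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4\varepsilon^2p}m\,\mathbb E_0K_a.$$
Pinsker's inequality and concavity yield
$$\frac1A\sum_a\mathbb E_aK_a\le\frac KA+K\sqrt{\frac{2\varepsilon^2pK}{mA}}\le\frac{3K}4.$$

*All states.* Each of the $mn$ secrets is thus missed in at least $K/4$ episodes on average. The expected regret is at least
$$mn\cdot\frac K4\cdot\frac{p\varepsilon}{2m}=\frac{\sqrt{n\cdot mn\cdot AKp}}{8\sqrt{32}}\ge\frac{\sqrt{\min\{H,S\}\,SAKp}}{128}.\qquad\square$$

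### B.6. Proof of Theorem 4.6

*Stage 1.* Run Algorithm 1 for $K$ episodes, and let $C$ be the number of crashes. Every policy has risk at least $p^*$, so (F1) gives $C\ge Kp^*-2\sqrt{\beta Kp^*}$ with probability at least $1-\delta$. This implies $\sqrt{Kp^*}\le\sqrt C+2\sqrt\beta$. Set
$$\bar p=\frac{(\sqrt C+2\sqrt\beta)^2+2}K.$$
Combined with the bound on $C$ from Appendix B.2, this gives
$$p^*+2/K\le\bar p\le p^*+O\big(\sqrt{\Gamma p^*/K}+\Gamma/K\big).$$

*Stage 2.* For $K$ more episodes, report $\tau$ with probability $\rho(\tau)$, where $\rho=1$ on crashes and $\rho=\alpha:=\Gamma/(\varepsilon^2K)$ otherwise. The measures $\nu^\pi_\theta=\rho P^\pi_\theta$ satisfy Assumption 3.1. Restart the confidence sets, with $c_k$ now indicating a report. Lemma 4.2 and (2) apply unchanged.

Choose $(\pi_k,\theta_k)$ to maximize $\mathbb E^\pi_\theta G$ subject to $\theta\in\Theta_k$ and $\psi_\theta(\pi)\le\bar p$. Output the uniform mixture $\hat\pi$ of these $\pi_k$.

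Suppose that $\theta^*\in\Theta_k$. For any function $f$ with values in $[0,1]$,
$$\mathbb E^{\pi_k}_{\theta^*}f-\mathbb E^{\pi_k}_{\theta_k}f\le\mathbb E^{\pi_k}_{\theta^*}[f\min\{1,w_k\}]\le\sqrt{h_k\,\mathbb E^{\pi_k}_{\theta^*}[f^2/\rho]}.$$
Taking $f$ to be the crash indicator gives $\psi(\pi_k)\le\bar p+\sqrt{h_k\psi(\pi_k)}$. The risk bound follows from (2) and (F2).

Now take $f=1-G$. For each comparator $\pi$ in the theorem, the pair $(\pi,\theta^*)$ is feasible. Hence $V_r(\pi)-V_r(\pi_k)\le\sqrt{h_k/\alpha}$. By (2), the average of the right side is at most $\sqrt{3\Gamma/(\alpha K)}=\sqrt3\,\varepsilon$. The expected number of audits is at most $\alpha K=\Gamma/\varepsilon^2$. □

### B.7. Proof of Theorem 5.1

*Estimation.* Write $\Delta_k=\theta^*-\theta_k$, $u=\langle\Delta_k,N\rangle$ and $\hat\nu=\nu^{\pi_k}_{\theta_k}$. Then $|u|\le R$ and $d\nu^{\pi_k}=e^ud\hat\nu$. Also $a_k>0$, because every transition has positive weight. Define
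$$J_k=\int u(e^u-1)\,d\hat\nu\ge0,\qquad Z_k=\langle g_k,\Delta_k\rangle,\qquad Y_k=\langle x_k,\Delta_k\rangle^2/a_k.$$
For $|u|\le R$ we have $u^2\max\{1,e^u\}\le(1+R)\,u(e^u-1)$. Conditionally on the past, it follows that
$$\mathbb EZ_k=J_k,\qquad|Z_k|\le2R,\qquad\mathbb EZ_k^2\le\eta J_k/2,\qquad Y_k\le\min\{R^2,\eta J_k/8\}.$$

Let $X_k=Z_k^2+Y_k-2\eta Z_k$. The bounds above give $\mathbb EX_k\le-\eta J_k$, $|X_k|\le\eta^2$ and $\mathbb EX_k^2\le6\eta^3J_k$. With $\lambda=1/(12\eta^2)$ we obtain $\mathbb Ee^{\lambda X_k}\le e^{-\lambda\eta J_k/2}$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{j\le k}(X_j+\eta J_j/2)\le12\eta^2\log(1/\delta)\qquad\text{for all }k.$$

Projection does not increase the distance to $\theta^*$, so
$$\|\Delta_{k+1}\|^2_{M_{k+1}}\le\|\Delta_k\|^2_{M_k}+X_k+\eta^2\|g_k\|^2_{M_{k+1}^{-1}}.$$
We have $\|g_k\|\le2H$ and $\|x_k\|\le a_kH$. The determinant argument of Appendix B.1 therefore gives
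$$\sum_k\|g_k\|^2_{M_{k+1}^{-1}}\le d\log(1+5K),\qquad\sum_k\frac{\|x_k\|^2_{M_k^{-1}}}{a_k}\le2d\log(1+5K). \tag{10}$$
Since $\|\Delta_1\|^2_{M_1}\le dR^2$, summing yields $\|\Delta_k\|_{M_k}\le r$ for all $k$, and $\sum_kJ_k\le r^2$.

*Regret.* The convex hull of the $2d$ candidate vectors contains $\Delta_k$. Since $1+u\le e^u$, comparison with a safest policy gives
$$a_k+\langle x_k,v_k\rangle\le p^*+1/K.$$
Since $e^u-1-u\le u(e^u-1)$, we also have $\psi(\pi_k)\le a_k+\langle x_k,\Delta_k\rangle+J_k$. Both $a_k$ and $\psi(\pi_k)$ are therefore at most
$$p^*+1/K+J_k+2r\sqrt d\,\|x_k\|_{M_k^{-1}}.$$

Put $\Gamma'=8r^2d^2\log(1+5K)=\tilde O(d^3H^2)$. By (10) and Cauchy–Schwarz, both $\sum_ka_k$ and $\sum_k\psi(\pi_k)$ are at most $Kp^*+1+r^2+\sqrt{\Gamma'\sum_ka_k}$. Now (F2) gives
$$\sum_k\psi(\pi_k)\le Kp^*+O\big(\sqrt{\Gamma'Kp^*}+\Gamma'\big),$$
and (F1) transfers this bound to the number of crashes.

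*Computation.* For each candidate $v$, round its entries to the nearest multiples of $1/(2KH)$. This changes each objective value by at most $1/(4K)$. Since $\|v\|\le r\sqrt d/H$, the running sum of $v$ along a trajectory then takes polynomially many values. Backward induction over the step, the state and this sum solves the rounded problem exactly. Evaluating the resulting policy on the same augmented state space gives $a_k$ and $x_k$. □
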